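# Laplacian Kernelized Bandits under Limited Graph Access

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much of the user graph a multi-user bandit algorithm has to read. Wu and Amini prove regret bounds in which an effective dimension takes the place of the number of users $n$, but their kernel is computed from the entire graph. We show that $n$ cannot be removed from both the regret and the computation, and we determine the trade-off up to logarithmic factors. Suppose the learner reads $q$ adjacency lists per round, and all but $k\ge2$ eigenvalues of the scaled Laplacian are at least $\mu$. Then the minimax regret acquires the additional term $n/(q+\mu q^2)$. The lower bound holds on bounded-degree graphs with two clusters, where `LK-GP-UCB` has regret $\tilde O(\sqrt T)$ for $T\le n$. It survives any offline summary of the graph whose length in bits is a small multiple of the additional term, and on disjoint clusters this threshold is also tight. The matching algorithm works on every weighted graph.

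## 1 Introduction

A user graph lets a bandit algorithm serve one user with what it has learned from others. This matters most when the horizon $T$ is no larger than the number of users $n$, so that most users arrive with no history. In that regime the graph is also larger than all the reward data, and reading it can be the dominant cost.

Sharing through the graph Laplacian $L$ goes back to the Gang of Bandits [2], and later work lowered its computational cost [3, 4]. Wu and Amini [1] treat non-linear rewards through the kernel $[L_\rho^{-1}]_{uu'}K_x(x,x')$, where $L_\rho=L+\rho I$. On a few well-connected clusters, their algorithm `LK-GP-UCB` has regret $\tilde O(\sqrt T)$ for $T=O(n)$, while independent learners have linear regret. Given the kernel entries, its posterior update costs $O(t^2)$ at round $t$. The number of users therefore survives only in the evaluation of $L_\rho^{-1}$. Appendix A reviews other related work.

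We ask whether this last dependence can be removed, either by a faster implementation or by a different algorithm. It cannot. With $m$ unrelated arms, graph penalty at most $B^2$, and $q$ adjacency lists read per round, the minimax regret is

$$
\tilde\Theta\left(\min\left\{T,\ \sqrt{mnT},\ \sqrt{mkT}+\frac{TB}{\sqrt{n\mu}}+\frac{n}{q+\mu q^2}\right\}\right). \tag{1}
$$

For example, when $T\asymp n$ and $\mu$ is constant, regret $\tilde O(\sqrt T)$ on two clusters takes about $n^{1/4}$ adjacency lists per round.

The contributions are as follows.

- We prove a lower bound of order $\min\{T,n/(q+\mu q^2)\}$ for any base kernel that distinguishes two arms. The learner may have unlimited computing power and a short precomputed summary.
- We match this bound on every weighted graph, including its dependence on $\mu$. No planted partition or gap between consecutive eigenvalues is assumed.
- We recover the $\tilde O(\sqrt T)$ rate of [1] on clustered graphs, for arbitrary user sequences, at the same additional cost.
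- On disjoint clusters, we determine the summary length at which the additional cost disappears.

**Notations.** We write $[n]=\{1,\dots,n\}$, and $e_u$ is the $u$-th coordinate vector. Throughout, $n\ge4$ and $\ell=\lceil4\log(nT)\rceil$. The symbols $\tilde O$ and $\tilde\Theta$ hide absolute constants and fixed powers of $\ell$.

## 2 Problem Formulation

### 2.1 Gang of Bandits with Few Small Eigenvalues

The users $\mathcal U=[n]$ are the vertices of an undirected graph with non-negative weight matrix $W$. We scale the weights so that every weighted degree is at most one. The eigenvalues of $L$ are then $0=\lambda_1\le\dots\le\lambda_n\le2$.

The finite arm set $\mathcal D$ carries a kernel with $K_x(x,x)\le1$. Its RKHS is $\mathcal H_x$, with norm $\|\cdot\|$. We measure the single-user complexity by

$$
\Gamma=1+\max_{x_1,\dots,x_T\in\mathcal D}\log\det\big(I+[K_x(x_i,x_j)]_{i,j}\big).
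$$

At round $t$ an independent uniform user $u_t$ arrives. The learner picks $x_t\in\mathcal D$ and observes $f_{u_t}(x_t)$ plus independent standard Gaussian noise. The regret is

$$
\mathcal R_T=\sum_{t=1}^T\Big(\max_xf_{u_t}(x)-f_{u_t}(x_t)\Big).
$$

For $k<n$ and $\mu\in(0,1]$, the class $\mathcal I(k,\mu,B)$ consists of all instances $(W,f)$ with

$$
\lambda_{k+1}\ge\mu,\qquad \max_u\|f_u\|\le1,\qquad \frac12\sum_{u,v}w_{uv}\|f_u-f_v\|^2\le B^2 .
$$

The last quantity is the graph penalty of [1]. The first condition only asks that at most $k$ eigenvalues lie below $\mu$, so the graph need not have clusters.

### 2.2 A Model of Graph Access

The learner knows the parameters of the class but does not know $W$. A *look-up* at a user $v$ returns row $v$ of $W$. After seeing $u_t$, the learner may make $q\ge1$ adaptive look-ups at any users. Its memory and computation are unlimited.

We also allow an *$S$-bit summary*. This is an arbitrary function of $(W,f)$ and the learner's random seed, supplied before the first round. It can encode, for example, a sketch of $L_\rho^{-1}$. Unless stated otherwise, $S=0$. We write

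$$
T_\star=\frac{n}{q+\mu q^2}.
$$

### 2.3 From Limited Access to a Regret Lower Bound

**Theorem 2.1 (Look-up Lower Bound).** *There are absolute constants $c,\mu_0\in(0,1)$ with the following property. Let $\mu\le\mu_0$, let $\|g\|\le1$, and put $\Delta=\max_{\mathcal D}g-\min_{\mathcal D}g$. For every learner with $q$ look-ups per round and a summary of $S\le cT_\star$ bits, some instance in $\mathcal I(2,\mu,0)$ has*

$$
\mathbb E\,\mathcal R_T\ge c\,\Delta\min\{T,T_\star\}.
$$

*In this instance each user has at most five neighbors. There are two components, each with at least $n/3$ users. The reward function is $g$ on one and $-g$ on the other.*

**Remark 1.** These instances are easy when the graph is given. Multiply the weights by $n/\mu$, so that $\lambda_3\ge n$ as in the cluster example of [1], and take $\rho=1/n$. The multi-user RKHS norm of $f$ is then at most one. Also $L_\rho^{-1}\preceq3C+I/n$, where $C_{uv}$ indicates that $u$ and $v$ share a component. For $T\le n$ the information gain is therefore at most $6\Gamma+1$, and `LK-GP-UCB` has regret $\tilde O(\Gamma\sqrt T)$ by Fact C.1.

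## 3 Local Laplacian Bandit Algorithms

Our algorithms assign each user an *anchor*, which is a user with similar rewards. Users with the same anchor share their data.

### 3.1 A Random Walk Perspective

Define

$$
P=I-\frac L2,\qquad \tau=\Big\lceil\frac{2\ell}{\mu}\Big\rceil,\qquad \Pi=\frac1\tau\sum_{j=\tau}^{2\tau-1}P^j .
$$

Both matrices are symmetric and stochastic. One step of the walk $P$ costs at most one look-up.

Draw a uniformly random ranking $\pi:\mathcal U\to[n]$. The *candidates* of user $u$ are

$$
\mathcal C(u)=\{s:\ \pi(s)\le4\ell n\,\Pi_{us}\}.
$$

Since all users consult the same ranking, they have few candidates in total. We find a candidate by approximately maximizing $\Pi_{us}/\pi(s)$ over $s$.

### 3.2 Locating an Anchor

A *probe* from $u$ is a pair $(j,Y)$, where $j$ is uniform on $\{0,\dots,2\tau-1\}$ and $Y$ is the endpoint of a $j$-step walk from $u$.

**Lemma 3.1 (Local Representation).** *Given $s\in\mathcal U$ and $b>0$, a deterministic procedure makes at most $b$ look-ups and returns functions $p_s\ge0$ and $0\le\zeta_s\le4$. For every $u$, a probe from $u$ satisfies*

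$$
b\,\Pi_{us}=p_s(u)+\mathbb E\,\zeta_s(j,Y).
$$

The number of look-ups does not depend on $\tau$. This is the source of the optimal dependence on $\mu$.

Fix an integer $z\ge1$ and put $M=64\ell^2n/z$. In a set-up phase, apply Lemma 3.1 to every $s$ with $b=M/\pi(s)$. At the first visit of $u$ after set-up, draw $z$ independent probes from $u$ and store the anchor

$$
\alpha(u)=\arg\max_s\Big(p_s(u)+\frac1z\sum_{i=1}^z\zeta_s(j_i,Y_i)\Big). \tag{2}
$$

For the analysis we regard all probes as drawn in advance. Then $\alpha$ is defined on all of $\mathcal U$ before any user arrives.

### 3.3 Decision Strategies: Pooling and UCB

Both strategies play arbitrary arms during set-up.

**`Anchor-Pool`.** Keep one copy of a single-user bandit algorithm for each anchor. Pass round $t$ to the copy of $\alpha(u_t)$.

**`Anchor-GP-UCB`.** Run GP-UCB with unit ridge and the kernel

$$
\tilde K((x,u),(x',u'))=\Big(\mathbb 1\{\alpha(u)=\alpha(u')\}+\frac1T\mathbb 1\{u=u'\}\Big)K_x(x,x'). \tag{3}
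$$

### 3.4 Implementation within the Budget

If $q>256\ell^3\tau$, take $z=\lfloor q/(2\tau)\rfloor$. The probes of one user then fit in one round. Set-up costs at most $\sum_sM/\pi(s)\le M\ell\le256\ell^3n\tau/q$ look-ups.

Otherwise, read all $n$ rows during set-up and take $z=1$. No further look-ups are needed.

Since $\tau\le3\ell/\mu$, the number of set-up rounds is in both cases at most

$$
\left\lceil\min\Big\{\frac nq,\ \frac{256\ell^3n\tau}{q^2}\Big\}\right\rceil=O(1+\ell^4T_\star). \tag{4}
$$

Our upper bounds count look-ups and do not charge for arithmetic.

## 4 Regret Analysis

### 4.1 Quality of the Anchors

Let $\kappa=|\alpha(\mathcal U)|$ be the number of anchors, and let $D=\sum_u\|f_u-f_{\alpha(u)}\|^2$ be their total error.

**Theorem 4.1 (Anchor Bound).** *For every instance in $\mathcal I(k,\mu,B)$ there is an event $\mathcal G$, determined by the ranking and the probes, such that*

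$$
\mathbb P(\mathcal G)\ge1-\frac1{nT},\qquad \mathbb E[\kappa\mathbb 1_{\mathcal G}]\le8\ell k,\qquad \mathbb E[D\mathbb 1_{\mathcal G}]\le\frac{24\ell^2B^2}{\mu}.
$$

### 4.2 Regret Bounds via Anchors

**Theorem 4.2 (Regret Bound of `Anchor-Pool`).** *Let $R_0:[0,\infty)\to[0,\infty)$ be concave and non-decreasing. Suppose the single-user algorithm has expected regret at most $R_0(t)$ after $t\le T$ rounds, for all means in the unit ball of $\mathcal H_x$ and all sub-Gaussian noise with variance proxy $2$. Then on $\mathcal I(k,\mu,B)$,*

$$
\mathbb E\,\mathcal R_T=\tilde O\Big(kR_0(T/k)+\frac{TB}{\sqrt{n\mu}}+T_\star+1\Big).
$$

**Theorem 4.3 (Regret Bound of `Anchor-GP-UCB`).** *Fix an instance in $\mathcal I(k,\mu,B)$ and $\delta\in(0,1/4)$. Let an adaptive adversary choose the users $u_t$ and the available arms $\mathcal D_t\subseteq\mathcal D$, and measure regret against the best available arm. With the exploration parameter of Appendix C.3, with probability at least $1-3\delta-1/(nT)$,*

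$$
\mathcal R_T=\tilde O\left(T_\star+\frac1\delta\Big(k\Gamma\sqrt T+TB\sqrt{k\Gamma/\mu}\Big)\right).
$$

The ratio $B^2/\mu$ is unchanged when the weights are rescaled. In the cluster regime of [1] it is $O(1/n)$, and $T=O(n)$. For fixed $\delta$, Theorem 4.3 then gives $\tilde O(k\Gamma\sqrt T+T_\star)$.

### 4.3 The Minimax Trade-off

**Theorem 4.4 (Minimax Regret).** *Let $|\mathcal D|=m\ge2$ and $K_x(x,x')=\mathbb 1\{x=x'\}$. For all $2\le k<n$, $\mu\le\mu_0$, $B\ge0$ and $q,T\ge1$, the minimax expected regret over $\mathcal I(k,\mu,B)$ is given by (1). The lower bound loses only an absolute constant.*

**Case 1: Slow Access ($q\le1/\mu$).** Here $T_\star\asymp n/q$, the time needed to read the whole graph. No local method improves on this in the worst case.

**Case 2: Fast Access ($q\ge1/\mu$).** Here $T_\star\asymp n/(\mu q^2)$, so the additional regret falls quadratically in $q$.

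For constant $m,k$ and $B=0$, the rate of access needed for regret $\tilde O(\sqrt T)$ is thus, up to logarithms,

$$
q\asymp\min\Big\{\frac n{\sqrt T},\ \frac{\sqrt{n/\mu}}{T^{1/4}}\Big\}.
$$

**Offline Summaries.** By Theorem 2.1, a summary of $cT_\star$ bits does not remove the term $T_\star$. On disjoint clusters, which include the hard instances, a slightly longer summary does.

**Proposition 4.5.** *Restrict $\mathcal I(k,\mu,B)$ to graphs with exactly $k$ components, and let $R_0$ be as in Theorem 4.2. Some learner with $q$ look-ups per round and a summary of $\tilde O(k+T_\star)$ bits has*

$$
\mathbb E\,\mathcal R_T\le kR_0(T/k)+\frac{TB}{\sqrt{n\mu}}+2 .
$$

We do not know whether this summary length suffices on all graphs.

**Comparison with Evaluating the Kernel.** Approximating the entries of $L_\rho^{-1}$ would not give these results. Take two disjoint bounded-degree expanders on $n/2$ users each, with weights of order $n$, and let $\rho=1/n$. For $u$ and $v$ on different sides, $[L_\rho^{-1}]_{uv}=0$.

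Now add one random edge of weight $n$ between the sides. The effective resistance between $u$ and $v$ becomes $O(1/n)$, and it bounds $(e_u-e_v)^\top L_\rho^{-1}(e_u-e_v)$ from above. The diagonal entries of $L_\rho^{-1}$ are at least $1/(n\rho)=1$, so $[L_\rho^{-1}]_{uv}\ge1-O(1/n)$. Detecting the edge takes $\Omega(n)$ look-ups. Hence so does estimating a single kernel entry to within $1/4$.

## A Related Work

**Graph and Kernel Bandits.** The algorithms of [1–4] are given the whole graph. The lower bounds for spectral bandits [5] and kernel bandits [6] are statistical and assume a known kernel. They cannot detect $T_\star$, since our hard instances have small information gain.

**Sublinear Clustering Oracles.** The closest algorithms are the clustering oracles of [7–9], which trade preprocessing or space against query time. They assume $k$ expanding clusters of comparable size with sparse boundaries. They also sample walks of mixing length both in preprocessing and at query time.

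Theorem 4.1 assumes only $\lambda_{k+1}\ge\mu$, and its look-up cost includes the walk length in only one of the two stages. In exchange, it produces $O(k\ell)$ groups and does not bound running time.

**Query Lower Bounds.** Goldreich and Ron [10] use a birthday argument to show that telling one expander from two takes $\Omega(\sqrt n)$ queries. Hidden parities on a random regular graph appear in [11]. The bounds of [12], which depend on the mixing rate, and the space–time bound of [9] apply to algorithms restricted to random walks.

Theorem 2.1 allows arbitrary look-ups and is tight jointly in $n$, $T$, $q$ and $\mu$. For constant $\mu$ it parallels the generic-group bounds for multiple discrete logarithms [13] and for preprocessing [14]. Removing advice by a union bound over an exponentially unlikely event is a standard device.

**Algorithmic Ingredients.** Lemma 3.1 combines the lazy push and support bound of [15] with bidirectional estimation [16]. Seed sets are used to reduce the dependence on a spectral gap in [17]. The shared ranking is a form of correlated sampling [18], and sums of maxima are related to matrix ranks in [19]. Proposition 4.5 adapts the stored chains of Hellman [20], as used in the attacks discussed in [14].

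## B Proof of Theorem 2.1

The proof has four steps. We construct a random instance, bound its spectrum, show that most arriving users have an undetermined sign, and then account for the summary.

Let $\sigma_1,\sigma_2$ be independent uniform permutations of $[N]$. Let $H$ be the 4-regular multigraph with edges $\{v,\sigma_i(v)\}$. Friedman [21] proved that its second adjacency eigenvalue is at most $2\sqrt3+\varepsilon$ with probability tending to one, for each $\varepsilon>0$. Since $4-2\sqrt3>1/2$, there is $N_0$ such that its Laplacian satisfies

$$
\mathbb P\big(\lambda_2(H)\ge1/2\big)\ge1/2\qquad\text{for }N\ge N_0. \tag{5}
$$

Using paths for sizes below $N_0$, we obtain a constant $a\in(0,1/2]$ and, for each $j\ge2$, a multigraph $X_j$ on $j$ vertices with degrees at most four and $\lambda_2\ge a$.

Put $a_1=a/245$ and $\mu_0=a_1/2$. Let $h\ge2$ be the largest even integer not exceeding $\min\{a_1/\mu,2q\}$, and set

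$$
N=\Big\lfloor\frac n{8h}\Big\rfloor,\qquad T_1=\Big\lfloor\frac{nh}{2^{17}q^2}\Big\rfloor .
$$

Since $h\ge\frac{a_1}2\min\{1/\mu,q\}$, we have $T_1+1\ge2^{-18}a_1T_\star$.

Suppose first that $T_1<\max\{N_0,200\}$. Then $T_\star$ is bounded, so a small enough $c$ gives $cT_\star\le1/2$ and $S=0$. Take the disjoint union of $X_{\lfloor n/2\rfloor}$ and $X_{\lceil n/2\rceil}$ with weights $1/5$, and assign $g$ and $-g$ to the two parts at random. The first round has expected regret $\Delta/2$, which suffices.

From now on $T_1\ge\max\{N_0,200\}$. Since $h\le2q$, we have $n/h\ge2^{15}T_1$. Hence $N\ge N_0$ and $N\ge n/(16h)$.

**Step 1: Constructing the Instance.** Split the users into $2N$ fixed *blocks* $V_{v,b}$, indexed by a *node* $v\in[N]$ and a bit $b$. Each block has between $4h$ and $8h$ users and carries the graph $X_j$ of its size. In each block fix four disjoint ordered *windows* of $h$ users, labeled $(i,\mathrm{out})$ and $(i,\mathrm{in})$ for $i=1,2$. A *slot* is a node together with a label.

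Draw the following independently:

- the permutations $\sigma_1,\sigma_2$;
- a uniform bit $\chi(v)$ for each node;
- a uniform position in $[h]$ for each slot.

In both windows belonging to a slot, the user at the drawn position is called the *port*. For all $v,b,i$, put $w=\sigma_i(v)$ and join the $(i,\mathrm{out})$ port of $V_{v,b}$ to the $(i,\mathrm{in})$ port of $V_{w,\,b\oplus\chi(v)\oplus\chi(w)}$.

Give every edge weight $1/5$, adding the weights of parallel edges. Set

$$
f_u=(-1)^{b\oplus\chi(v)}g\qquad\text{for }u\in V_{v,b}.
$$

Weighted degrees are at most one. Every edge joins users of equal sign, so the graph penalty is zero. Each sign occupies one block per node, and therefore at least $n/3$ users.

**Step 2: Bounding the Spectrum.** Suppose $\lambda_2(H)\ge1/2$. Let $\phi$ be a real function on the users of one sign, and let $\bar\phi_v$ be its mean on the block at node $v$. Let $\mathcal E$ be the unweighted sum of its squared differences across edges. The squared deviations of $\phi$ from its block means sum to at most $1/a$ times the within-block part of $\mathcal E$.

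For an edge $\{v,w\}$ of $H$ with ports $y,y'$,

$$
(\bar\phi_v-\bar\phi_w)^2\le3\big[(\bar\phi_v-\phi_y)^2+(\phi_y-\phi_{y'})^2+(\phi_{y'}-\bar\phi_w)^2\big].
$$

Each user is a port of at most one edge, so the left sides sum to at most $3\mathcal E/a$. If $\bar\phi$ is the average of the block means, then $\sum_v(\bar\phi_v-\bar\phi)^2\le6\mathcal E/a$. Thus

$$
\sum_u(\phi_u-\bar\phi)^2\le\frac{\mathcal E}a+8h\cdot\frac{6\mathcal E}a\le\frac{49h\mathcal E}{a}.
$$

The weighted energy is $\mathcal E/5$. Each sign therefore forms a component with spectral gap at least $a_1/h\ge\mu$. By (5), the instance is admissible with probability at least $1/2$.

**Step 3: Learners without a Summary.** We use the unconditioned distribution of Step 1. We show that any learner making at most $Q=qT_1$ look-ups in the first $T_1$ rounds satisfies

$$
\mathbb P\big(\mathcal R_{T_1}<\Delta T_1/16\big)\le3e^{-T_1/32}. \tag{6}
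$$

We give the learner extra information. Let $v_t$ be the node of $u_t$, and disclose $\chi(v_t)$ at the end of round $t$. Call a slot *open* until the edge of $H$ attached to it is revealed. A look-up in a window of an open slot tests one position. We *reveal the edge* if that position is the port, or if it is the $(h/2)$-th distinct position tested in the slot. Revealing an edge at $v$ discloses its other node $w$, both port positions, and $\chi(v)\oplus\chi(w)$. This information determines the answer to every look-up.

A history, including the learner's seed, places separate constraints on the permutations, the positions and $\chi$. Given the history, these three objects remain independent and uniform subject to their constraints.

We use the following tail bound twice. If at most $J$ adapted indicators each have conditional mean at most $p$, their sum $\Sigma$ satisfies $\mathbb Ee^{\Sigma}\le e^{2pJ}$. Hence

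$$
\mathbb P(\Sigma\ge2pJ+x)\le e^{-x}. \tag{7}
$$

*Few edges are revealed.* An open slot has more than $h/2$ untested positions, so a look-up finds its port with probability at most $2/h$. At most $2Q/h$ edges are revealed because $h/2$ positions were tested. Call each arrival and each revelation a *move*. By (7), except with probability $e^{-T_1}$, the number of moves is at most

$$
J=2T_1+6Q/h\le10qT_1/h .
$$

*Few moves collide.* Keep a set $A$ of touched nodes, initially empty. An arrival *collides* if $v_t\in A$, and we then add $v_t$ to $A$. When an edge is revealed at $v$, we first add $v$ to $A$. That move collides if the other node $w$ is in $A$, and we then add $w$.

An arrival collides with probability at most $16h|A|/n\le2|A|/N$. In a revelation, $w$ is uniform on a set containing every untouched node, so the probability is at most $|A|/N$. During the first $J$ moves $|A|\le2J$, and each move therefore collides with probability at most $4J/N$. Our parameters give

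$$
J^2\le100\cdot2^{-17}\,\frac nh\,T_1\le\frac{NT_1}{64}.
$$

By (7), except with probability $e^{-T_1/8}$, these moves contain at most $8J^2/N+T_1/8\le T_1/4$ collisions.

*Most signs are undetermined.* Call round $t$ *fresh* if, when the arm is chosen, the component of $v_t$ among the revealed edges contains no $v_s$ with $s<t$. A round without collisions is fresh. Indeed, $v_t$ is untouched on arrival, and each edge revealed in that round only attaches an untouched node as a leaf.

In a fresh round, flipping $\chi$ on the component of $v_t$ preserves the history. The sign of $u_t$ is therefore uniform. The regrets of $x_t$ under the two signs sum to $\Delta$, so the regret is at least $\Delta/2$ with conditional probability at least $1/2$.

Let $Y_t$ indicate that round $t$ is not fresh or has regret at least $\Delta/2$. Its conditional mean is at least $1/2$. By the Azuma–Hoeffding inequality, $\sum_{t\le T_1}Y_t\ge3T_1/8$ except with probability $e^{-T_1/32}$. Outside the three exceptional events, at least $T_1/8$ rounds have regret at least $\Delta/2$. This proves (6).

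**Step 4: Summaries and General Horizons.** For small $c$ we have $S\le T_1/50$. Fixing the summary string gives a learner without a summary, where any look-ups beyond the budget are refused. By a union bound in (6), the probability that some string yields regret below $\Delta T_1/16$ is at most $3\cdot2^Se^{-T_1/32}\le1/4$.

With probability at least $1/4$, the instance is therefore admissible and $\mathcal R_{T_1}\ge\Delta T_1/16$. So some admissible instance has $\mathbb E\mathcal R_{T_1}\ge\Delta T_1/64$. This settles the case $T\ge T_1$.

If $T<T_1$, apply this conclusion to the learner that restarts the given one every $T$ rounds, with the same seed and summary. We obtain $\lceil T_1/T\rceil\,\mathbb E\mathcal R_T\ge\Delta T_1/64$, and hence $\mathbb E\mathcal R_T\ge\Delta T/128$. ∎

## C Proofs in Analysis

We use one known result and three lemmas. The lemmas are proved in Appendix D.

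**Fact C.1 (GP-UCB; [22], and [1, Theorems 4.1 and 4.2]).** *Let a kernel have diagonal at most $4$, and let the reward function have RKHS norm at most $B'$. Put $\gamma_t=\log\det(I+\mathbf K_t)$, where $\mathbf K_t$ is the Gram matrix of the first $t$ plays. Under 1-sub-Gaussian noise and adaptively chosen action sets, GP-UCB with unit ridge and multiplier $B'+\sqrt{2\log(1/\delta)+\gamma_{t-1}}$ satisfies, with probability at least $1-\delta$,*

$$
\mathcal R_T=O\Big(\big(B'+\sqrt{\log(1/\delta)+\gamma_T}\big)\sqrt{T\gamma_T}\Big).
$$

**Lemma C.2 (Smoothing Matrix).** *On $\mathcal I(k,\mu,B)$,*

$$
\sum_s\max_u\Pi_{us}\le k+1,\qquad \sum_{u,s}\Pi_{us}\|f_u-f_s\|^2\le2\tau B^2 .
$$

**Lemma C.3 (Strong Candidate).** *For each $u$, with probability at least $1-e^{1-\ell}$, some $s$ satisfies $\pi(s)\le\ell n\Pi_{us}$.*

**Lemma C.4 (Independent Groups).** *Use the arms of Theorem 4.4. Fix a graph and a partition of the users into $j$ groups of size at most $2n/j$. Give each group an independent uniform arm with mean $\epsilon$, where $0\le\epsilon\le\frac13\sqrt{mj/T}$, and give its other arms mean zero. Then every learner has expected regret at least $\epsilon T/4$.*

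### C.1 Proof of Theorem 4.1

Let $\mathcal G$ be the event that $\alpha(u)\in\mathcal C(u)$ for all $u$. Condition on $\pi$ and put $\theta=M/(\ell n)$, so that $z\theta=64\ell$. The score of $s$ in (2) has the form $p+\hat\nu$. Here $p\ge0$ is fixed, and $\hat\nu$ averages $z$ independent variables in $[0,4]$ with mean $\nu$. By Lemma 3.1, $p+\nu=M\Pi_{us}/\pi(s)$.

If $\pi(s)\le\ell n\Pi_{us}$, then $p+\nu\ge\theta$. A score of at most $\theta/2$ then requires $\nu\ge\theta/2$ and $\hat\nu\le\nu/2$. By the Chernoff bound, this has probability at most $e^{-z\theta/64}=e^{-\ell}$.

If $s\notin\mathcal C(u)$, then $p+\nu<\theta/4$. A score of at least $\theta/2$ then requires $\hat\nu\ge\nu+\theta/4$. Since $\nu\le\theta/4$, this has probability at most $e^{-z\theta/48}\le e^{-\ell}$.

Lemma C.3 and a union bound show that $\mathcal G$ fails with probability at most $(en+n^2)e^{-\ell}\le1/(nT)$.

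Finally, $\mathbb P(\pi(s)\le x)\le x/n$ for all $x\ge0$. Lemma C.2 gives

$$
\mathbb E[\kappa\mathbb 1_{\mathcal G}]\le\mathbb E\Big|\bigcup_u\mathcal C(u)\Big|\le4\ell\sum_s\max_u\Pi_{us}\le8\ell k,
$$

$$
\mathbb E[D\mathbb 1_{\mathcal G}]\le\mathbb E\sum_u\sum_{s\in\mathcal C(u)}\|f_u-f_s\|^2\le8\ell\tau B^2\le\frac{24\ell^2B^2}{\mu}.\qquad∎
$$

### C.2 Proof of Regret Bound of `Anchor-Pool`

Each round has regret at most $2$. By (4), set-up and the failure of $\mathcal G$ together contribute $O(1+\ell^4T_\star)$.

Fix the ranking and the probes. Let $\bar f_s$ be the mean of $f_u$ over the users with anchor $s$. Given the sequence $(\alpha(u_t))_t$, the arriving users are independent and uniform within their groups. The copy for $s$ therefore faces a single-user problem with mean $\bar f_s$, which lies in the unit ball. Its noise is a standard Gaussian plus an independent centered variable with range of length at most $2$, so the variance proxy is $2$.

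The copy's choice does not depend on which member of the group has arrived. Also $\max f_u\le\max\bar f_s+\|f_u-\bar f_s\|$. Concavity of $R_0$ now bounds the expected regret after set-up by

$$
\kappa R_0(T/\kappa)+\frac Tn\sum_u\|f_u-\bar f_{\alpha(u)}\|. \tag{8}
$$

The first term is at most $(k+\kappa)R_0(T/k)$, because $xR_0(T/x)$ is non-decreasing and $R_0(T/x)$ is non-increasing in $x$. Group means minimize squared error, so the second term is at most $T\sqrt{D/n}$. Taking expectations on $\mathcal G$ and applying Theorem 4.1 completes the proof. ∎

### C.3 Proof of Regret Bound of `Anchor-GP-UCB`

Put $\kappa_0=8\ell k/\delta$ and $D_0=24\ell^2B^2/(\mu\delta)$. Use the multiplier of Fact C.1 with $B'=\sqrt{\kappa_0+TD_0}$. By Theorem 4.1 and Markov's inequality, $\kappa\le\kappa_0$ and $D\le D_0$ with probability at least $1-2\delta-1/(nT)$. Fix such an $\alpha$.

Write $f_u=f_{\alpha(u)}+(f_u-f_{\alpha(u)})$. In the RKHSs of the two summands of (3), these parts have squared norms at most $\kappa$ and $TD$. Hence $\|f\|_{\tilde K}\le B'$.

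The Gram matrix of the first summand is block diagonal with at most $\kappa$ blocks. That of the second has trace at most one. Thus $\gamma_T\le\kappa_0\Gamma+1$. Fact C.1 bounds the regret after set-up by

$$
O\big(\kappa_0\Gamma\sqrt T+T\sqrt{D_0\kappa_0\Gamma}\big).
$$

Adding the cost of the rounds in (4) proves the theorem. ∎

### C.4 Proof of Theorem 4.4

For sub-Gaussian rewards with bounded means, anytime MOSS has regret $O(\sqrt{mt})$ at every $t$ [23]. The three upper bounds in (1) come from arbitrary play, from one copy of MOSS per user, and from Theorem 4.2.

For the lower bound we use three families of instances.

1. Take $k$ disjoint cliques of nearly equal size, with weight $1/s$ in a clique of size $s$. Then $\lambda_{k+1}=1$, and rewards that are constant on cliques have zero penalty. Lemma C.4 with $\epsilon=\min\{1,\frac13\sqrt{mk/T}\}$ gives $\Omega(\min\{T,\sqrt{mkT}\})$.

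2. Take the complete graph with weights $\mu/n$, and let each user be a group. All non-zero eigenvalues equal $\mu$, so the penalty is at most $\mu n\epsilon^2$. Lemma C.4 with $\epsilon=\min\{1,B/\sqrt{n\mu},\frac13\sqrt{mn/T}\}$ gives $\Omega(\min\{T,\sqrt{mnT},TB/\sqrt{n\mu}\})$.

3. Theorem 2.1, with $g$ the indicator of one arm, gives $\Omega(\min\{T,T_\star\})$.

The minimum in (1) is at most the sum of these three minima. ∎

### C.5 Proof of Proposition 4.5

The summary lists a set $Z$ of users, each with the label of its component. Call a seed *good* if there is a set $Z$ of size $\tilde O(k+T_\star)$ that the search below reaches from every user within $q$ look-ups. We show that a seed is good with probability at least $1/2$.

This suffices. The learner holds $\ell$ independent seeds, and the summary names a good one together with its set $Z$. A good seed exists except with probability $2^{-\ell}\le1/T$. The learner then pools users by component. The squared deviations of $f$ from its component means sum to at most $B^2/\mu$, so the argument for (8) gives the stated regret.

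**Landmarks.** For an integer $\beta$, run breadth-first search from $y$ until it has found $\beta$ users or exhausted the component. Let $\varphi(y)$ be the user of smallest rank found. A fixed set of $\beta$ users misses the first $\lceil\ell n/\beta\rceil$ ranks with probability at most $e^{-\ell}$. So, except with probability $ne^{-\ell}$,

$$
|\varphi(\mathcal U)|\le k+\lceil\ell n/\beta\rceil. \tag{9}
$$

If $q<8\ell\tau$, take $\beta=q$ and $Z=\varphi(\mathcal U)$. Since $n/q=O(\ell^2T_\star)$, this case is done.

**Chains.** Otherwise put $\beta=\tau$, $t=\lfloor q/(4\tau)\rfloor$ and $\eta=\ell/t\le1/2$. Let $F(u)$ be $\varphi$ applied to the endpoint of a $\tau$-step walk from $u$. The seed fixes the coins of this walk, independently for each $u$. The search follows $u,F(u),\dots,F^{2t}(u)$, at a cost of at most $4t\tau\le q$ look-ups.

Fix a ranking satisfying (9). Each walk endpoint is within total variation $ne^{-\ell}$ of uniform on its component. Up to a coupling error of $n^2e^{-\ell}$, we may therefore assume that the values of $F$ on each component are i.i.d. Consider one component. Let $\nu$ be their common law, and let $N$ be the size of its support.

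Draw $\xi_1\sim\nu$. Let $\xi_{i+1}=F(\xi_i)$ if $\xi_i$ is a first occurrence, and otherwise draw $\xi_{i+1}$ afresh from $\nu$. This sequence is i.i.d. Stop at the first index $I$ for which $A=\{\xi_1,\dots,\xi_I\}$ has $\nu(A)\ge\eta$. Put into $Z$:

- every repeated term, every $t$-th term, and the last term;
- one user from each cycle of $F$.

Every point of $A$ reaches $Z$ within $t$ steps, by following the sequence from its first occurrence. The values of $F$ outside $A$ are still unexposed. Hence an orbit enters $A$ or completes a cycle within $t$ steps, except with probability $(1-\eta)^t\le e^{-\ell}$. Over all components, every user reaches $Z$ within $2t$ steps, except with probability $ne^{-\ell}$.

**Size of $Z$.** Until the sequence stops, each term is a new point of mass at least $1/(4N)$ with probability at least $1/4$. Thus $\mathbb EI\le16N\eta+4$. Each term is a repeat with probability at most $\eta$. The expected number of cycles of length $j$ is at most $1/j$. The component therefore contributes at most

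$$
(\eta+1/t)\,\mathbb EI+1+\ell=O(\ell+N\eta^2)
$$

users in expectation. Summing over components with (9) gives

$$
\mathbb E|Z|=O(k\ell+\ell^3n\tau/q^2)=\tilde O(k+T_\star).
$$

By Markov's inequality, $|Z|$ exceeds four times this bound with probability at most $1/4$. The other failure probabilities sum to at most $(2n+n^2)e^{-\ell}\le1/4$. ∎

## D Proof of Lemmas

### D.1 Proof of Lemma 3.1

Let $\omega_j=1/\tau$ for $\tau\le j<2\tau$, and $\omega_j=0$ otherwise. Put $\Pi_i=\sum_{j\ge0}\omega_{i+j}P^j$. Then

$$
\Pi_0=\Pi,\qquad \Pi_{2\tau}=0,\qquad \Pi_i=\omega_iI+\Pi_{i+1}P .
$$

We maintain non-negative vectors $p,r_0,\dots,r_{2\tau-1}$ with

$$
b\,\Pi e_s=p+\sum_i\Pi_ir_i. \tag{10}
$$

Initially $r_0=be_s$ and the others are zero. The *load* of a user $y$ is $\sum_ir_i(y)$.

While some $y$ has load above $2$, look it up, unless this was already done, and *push* it. A push sets $\eta_i=r_i(y)/2$ and then, for all $i$ simultaneously:

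- subtracts $\eta_i$ from $r_i(y)$;
- adds $\omega_i\eta_i$ to $p(y)$;
- adds $\eta_iPe_y$ to $r_{i+1}$, provided $i+1<2\tau$.

The recursion for $\Pi_i$ shows that a push preserves (10). Each push lowers $\sum_i(2\tau-i)\|r_i\|_1$ by more than one, so the procedure terminates.

The total load never exceeds $b$. A user that has been pushed keeps load above one from then on. Hence at most $b$ distinct users are looked up.

At termination set $p_s=p$ and $\zeta_s(j,y)=2\tau\sum_i\omega_{i+j}r_i(y)$. All loads are at most $2$, so $\zeta_s\le4$. For a probe from $u$,

$$
\mathbb E\,\zeta_s(j,Y)=\sum_{j=0}^{2\tau-1}\sum_i\omega_{i+j}(P^jr_i)(u)=\sum_i(\Pi_ir_i)(u).
$$

The lemma follows from (10). ∎

### D.2 Proof of Lemma C.2

All but $k$ eigenvalues of $\Pi$ lie in $[0,(1-\mu/2)^\tau]\subseteq[0,n^{-4}]$. So $\Pi=\Pi'+\Pi''$, where $\Pi'$ has rank at most $k$ and every entry of $\Pi''$ has absolute value at most $n^{-4}$.

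For each $s$, choose $u(s)$ maximizing $\Pi_{us}$. Let $A$ be the matrix whose row $s$ is $e_{u(s)}^\top$. Then $\sum_s\max_u\Pi_{us}=\operatorname{tr}(A\Pi)$.

The matrix $A\Pi'$ has at most $k$ non-zero eigenvalues. Its absolute row sums are at most $1+n^{-3}$, which bounds their moduli. Therefore

$$
\operatorname{tr}(A\Pi)\le k(1+n^{-3})+n^{-3}\le k+1 .
$$

For the second claim, $I-P^j\preceq jL/2\preceq\tau L$ whenever $j<2\tau$. Hence

$$
\sum_{u,s}\Pi_{us}\|f_u-f_s\|^2=2\sum_{u,s}(I-\Pi)_{us}\langle f_u,f_s\rangle\le2\tau\sum_{u,s}L_{us}\langle f_u,f_s\rangle\le2\tau B^2.\qquad∎
$$

### D.3 Proof of Lemma C.3

Put $x_s=\lfloor\ell n\Pi_{us}\rfloor$, so that $\sum_sx_s\ge(\ell-1)n$. If some $x_s\ge n$, the claim is immediate.

Otherwise expose the ranks in non-increasing order of $x_s$. If every earlier rank exceeded its threshold, then the ranks $1,\dots,x_s$ are all still available. The conditional probability that $\pi(s)\le x_s$ is then at least $x_s/n$. So all users fail with probability at most $\exp(-\sum_sx_s/n)\le e^{1-\ell}$. ∎

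### D.4 Proof of Lemma C.4

This is the usual change-of-measure argument. Fix a group with arrival probability $p\le2/j$, and fix the best arms of the other groups. Let $\mathbb P_x$ be the law of the interaction when this group's best arm is $x$. Let $\mathbb P_0$ be the law when all its means are zero. Let $N_x$ count the plays of $x$ for this group.

By Pinsker's inequality, the total variation distance between $\mathbb P_0$ and $\mathbb P_x$ is at most $\frac\epsilon2\sqrt{\mathbb E_0N_x}$. Since $\sum_x\mathbb E_0N_x=pT$, its average over $x$ is at most $\frac\epsilon2\sqrt{pT/m}\le1/4$.

The user $u_t$ is independent of the past. Given that $u_t$ belongs to the group, the learner therefore plays the best arm with probability at most $1/m+1/4\le3/4$. Summing over groups and rounds gives expected regret at least $\epsilon T/4$. ∎
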